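# The sign and size of synergy among Hebbian synapses that store many identically distributed log-normal patterns

Claude

*Autonomous unpublished manuscript*

## Summary

An ensemble of synapses is synergistic if it holds more information about a stored pattern than its members hold separately. Fan and Mysore observed this effect, on average, by evaluating an approximate formula for Hebbian networks. We ask whether the exact mutual information is forced to be synergistic, and what sets the size of the effect. We consider $N$ independent patterns with a common log-normal distribution, for large $N$.

For every nonsingular covariance between neurons, every fixed ensemble is strictly synergistic unless its weights are independent. The reason is an inequality for the skewness of log-normal vectors. The conclusion can fail if a constant baseline is added to the firing rates.

For independent neurons of equal log-variance, we determine the synergy to leading order, uniformly over all wiring diagrams of polynomial size with at most $N^{1-\epsilon}$ synapses per neuron. If every neuron has many synapses, an ensemble with $n$ synapses, $T$ triangles and $Q$ four-cycles has synergy asymptotic to $(T+\beta n)/(2N^2)+Q/N^3$, with $\beta$ explicit. Among these ensembles, cliques are asymptotically the most synergistic for a given large $n\le N^{2-2\epsilon}/2$.

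## 1 Introduction

Synergy has long been measured in the firing of neurons (Brenner et al., 2000; Schneidman et al., 2003). Fan and Mysore (2024) carried the question over to synapses. They approximated the mutual information between a log-normal pattern and a set of Hebbian weights by the Fenton–Wilkinson method, and found that the average information per synapse rises with the size of the set. They proposed comparing wiring motifs as future work.

It is not evident that the exact information behaves this way. Synapses that share a neuron carry overlapping signals, which favors redundancy. They also suffer overlapping interference from other patterns, which favors synergy. These effects cancel at leading order, so a small approximation error could decide the sign.

The information about one pattern is the entropy gained by adding one term to a sum of independent vectors. Monotonicity of entropy in the central limit theorem (Artstein et al., 2004) bounds this gain from below. It bounds the whole and the parts in the same direction, and so does not compare them. Bobkov et al. (2013) expanded the entropy of such sums in fixed dimension. We use their theorem to reduce the sign question to an inequality for the multivariate skewness of Mardia (1970), which to our knowledge is new.

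For growing ensembles, the closest work asks when a Gram matrix is nearly Gaussian. Bubeck and Ganguly (2018) treated all pairs of $d$ vectors with log-concave entries, for $N$ above $d^3$ up to logarithms. Brennan et al. (2021) treated subsets of pairs for centered Gaussian entries, and identified triangles and four-cycles as governing statistics; see also Göbel et al. (2026). The relevance of these motifs is their insight. Such results concern the distance from a Gaussian law, whereas synergy depends on the much smaller change in relative entropy caused by one pattern. We find that change with its exact constant, for uncentered, heavy-tailed patterns, in networks as large as a clique on $N^{1-\epsilon}$ neurons.

## 2 Analytical framework: synergy in the exact mutual information

Let $\mathbf x^1,\dots,\mathbf x^N$ be independent, with $\ln\mathbf x^k\sim\mathcal N(\mu,\Sigma)$ and $\Sigma$ positive definite. An ensemble is a simple graph $G$ with $n$ edges (synapses) and $d$ vertices (neurons), none isolated. Its weights are
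$$\mathbf w=\sum_{k=1}^N\xi^k,\qquad \xi^k=(x_i^kx_j^k)_{ij\in G}.$$
With $h$ denoting differential entropy in nats, put
$$MI_N(G)=MI(\mathbf w;\mathbf x^N)=h\Big(\sum_{k\le N}\xi^k\Big)-h\Big(\sum_{k<N}\xi^k\Big),$$
$$\mathrm{Syn}_N(G)=MI_N(G)-\sum_{e\in G}MI_N(e).$$
The entropies are finite under the hypotheses of the propositions below. Proofs of the propositions are in Methods (Section 5).

### 2.1 Adding one synapse to an ensemble

Let $z_1,\dots,z_n$ be an orthonormal basis, in $L^2$, of the span of the centered coordinates of a random vector $Z$. Mardia's skewness is
$$b(Z)=\sum_{i,j,k}(\mathbb E z_iz_jz_k)^2.$$
It does not depend on the basis. We write $b(G)=b(\xi^1)$.

**Proposition 1.1.** *Let $Z_1,\dots,Z_n$, $n\ge2$, have jointly Gaussian logarithms and a nonsingular covariance matrix. Let $s=\operatorname{Var}Z_n/(\mathbb EZ_n)^2$. Let $p$ be the fraction of the variance of $Z_n$ explained by linear regression on the other variables. Then*
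$$b(Z_1,\dots,Z_n)-b(Z_1,\dots,Z_{n-1})-b(Z_n)\ \ge\ \Psi(s,p):=\frac{sp\,[\,2s(3+s)+3p\,]}{3-2p}.$$

The logarithms may be linearly dependent, as they are when $n>d$.

**Proposition 1.2.** *Fix $\mu$, $\Sigma$, an ensemble $G$ and a further synapse $e$. Define $s$ and $p$ as above for $\xi_e^1$, regressed on the coordinates in $G$. As $N\to\infty$,*
$$MI_N(G+e)-MI_N(G)-MI_N(e)\ \ge\ \frac{\Psi(s,p)}{12N^2}-O(N^{-3}).$$
*Consequently, $\mathrm{Syn}_N(G)>0$ for all large $N$, unless the weights of $G$ are independent, in which case it is zero.*

### 2.2 Ensembles that grow with the number of patterns

Now take $\Sigma=\sigma^2I$, with $\mu$ arbitrary, and put $u=e^{\sigma^2}$. Let $\delta$ and $\Delta$ be the minimum and maximum degrees of $G$. Let $T$ and $Q$ count its triangles and four-cycles, not necessarily induced. Fix $0<\epsilon\le1/2$, and call $G$ *admissible* if
$$\Delta\le N^{1-\epsilon}\quad\text{and}\quad d\le N^{1/\epsilon}.$$
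In this setting, implied constants depend only on $\sigma$ and $\epsilon$. Terms $o(1)$ tend to zero as $N\to\infty$, uniformly over admissible ensembles. The number of synapses may greatly exceed $N$.

**Proposition 2.1.** *For $\Sigma=\sigma^2I$ and admissible $G$,*
$$MI_N(G)=\frac n2\ln\frac N{N-1}+(1+o(1))\left[\frac{b(G)}{12N^2}+\frac Q{N^3}\right].$$

A synapse that shares no neuron with another is independent of the rest, and deleting it leaves the synergy unchanged. It therefore suffices to consider ensembles without such synapses.

**Proposition 2.2.** *Let $\Sigma=\sigma^2I$, let $G$ be admissible, and suppose that every synapse shares a neuron with another. Then, for large $N$,*
$$\mathrm{Syn}_N(G)=(1+o(1))\left[\frac{b(G)-n\,b(e)}{12N^2}+\frac Q{N^3}\right]\asymp\frac{T+n}{N^2}+\frac Q{N^3},$$
*where $e$ is a single synapse and $b(G)-n\,b(e)=6T+O(n)$. Moreover,*
$$\mathrm{Syn}_N(G)=\big(1+o(1)+O(1/\delta)\big)\left[\frac{T+\beta n}{2N^2}+\frac Q{N^3}\right],\tag{1}$$
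*where $\beta=u^5+u^4-\tfrac13u^3-u^2+\tfrac13\ge1$.*

## 3 Results

### 3.1 Relation between synergy and wiring

The parts of an ensemble hold $(1+o(1))\,n/(2N)$ nats in total. Dividing (1) by this amount gives the relative gain from reading them jointly. For $\Sigma=\sigma^2I$ and admissible ensembles with $\delta\to\infty$, we obtain the following.

| Wiring | Asymptotic relative gain |
|---|---|
| No triangles or four-cycles | $\beta/N$ |
| Two fully connected layers of $q$ neurons | $\beta/N+q^2/(2N^2)$ |
| Clique on $d$ neurons | $d/(3N)$ |

Between two layers, the gain is asymptotically independent of width until $q$ reaches the order of $\sqrt N$. In a clique it grows linearly with size.

**Proposition 3.** *Let $\Sigma=\sigma^2I$ and $n\to\infty$ with $2n\le N^{2-2\epsilon}$. The largest synergy of an admissible ensemble with $n$ synapses is*
$$(1+o(1))\frac{(2n)^{3/2}}{12N^2}.$$
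*It is attained asymptotically by a clique on $\lfloor\sqrt{2n}\rfloor$ neurons, with the remaining synapses isolated.*

### 3.2 A baseline firing rate can reverse the sign

**Proposition 4.** *Let $x_i=m+y_i$, where the $y_i$ are independent copies of a centered log-normal variable. If $m$ is sufficiently large, two synapses sharing a neuron have $\mathrm{Syn}_N<0$ for all large $N$.*

The Hebbian rule alone therefore does not guarantee synergy. The distribution of the patterns matters.

### 3.3 The Fenton–Wilkinson approximation misses the triangles

**Proposition 5.** *For $\Sigma=\sigma^2I$ and fixed $G$, the synergy computed from Proposition 3 of Fan and Mysore (2024) is at most $un/(2N^2)+O_G(N^{-3})$.*

The exact coefficient of $N^{-2}$ is $T/2+O(n)$. On a large clique, the approximation underestimates this coefficient by a factor of order at least $d$.

## 4 Discussion

### 4.1 Synergy and the scaling of information

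Our results confirm the sign that Fan and Mysore observed, for each ensemble separately. They also limit how far the fitted law $MI\sim n^{1.1}$ can be extrapolated. Since $T\le n\Delta$ and $Q\le n\Delta^2$, the setting of Section 2.2 gives
$$MI_N(G)=\frac n{2N}\big(1+O(\Delta/N)\big).$$
Information is asymptotically linear in $n$ throughout this range. Synergy is the correction through which the wiring enters.

### 4.2 Assumptions and considerations

Some restriction on degrees is necessary, because $MI_N(G)=\infty$ once $n>d(N-1)$. Indeed, the sums of $N-1$ vectors $\xi(x)$ then have a proper Zariski closure $\mathcal Z\subset\mathbb R^n$, and $\mathbf w-\xi^N\in\mathcal Z$. If the information were finite, this event would retain positive probability with $\xi^N$ replaced by an independent copy. The polynomial equations defining the event would then hold identically, giving $\mathcal Z+\xi(x)\subset\mathcal Z$ for all $x\in\mathbb R^d$. The vectors $\xi(x)$ include all multiples of the coordinate vectors, a contradiction. Thus our degree range is optimal up to the factor $N^\epsilon$.

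We have not treated degrees of order $N$, growing ensembles of correlated neurons, small $N$, or patterns with different distributions. The last two occur in the simulations of Fan and Mysore.

## 5 Methods

### 5.1 Proofs for fixed ensembles

**Proof of Proposition 1.1.** Rescale so that $Z_j=\exp(a_j\cdot g-|a_j|^2/2)$, with $g$ a standard Gaussian vector. Let $\mathcal V$ be the span of $1,Z_1,\dots,Z_{n-1}$. Write
$$(Z_n-1)/\sqrt s=\sqrt{1-p}\;z+\sqrt p\;v,$$
where $z\perp\mathcal V$, $v\in\mathcal V$, and both are centered with variance one.

Let $\mathsf S$ be the shift $\mathsf S\phi(g)=\phi(g+a_n)$. Completing the square gives $\mathbb E[Z_n\phi]=\mathbb E[\mathsf S\phi]$. Also $\mathsf SZ_j=e^{a_j\cdot a_n}Z_j$, so $\mathsf S$ preserves $\mathcal V$ and multiplies $Z_n$ by $1+s$. Hence
$$\mathsf Sz=(1+s)z+v',\qquad v'\in\mathcal V,\qquad \mathbb Ev'=\mathbb E[Z_nz]=\sqrt{s(1-p)}.$$
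By orthogonality,
$$\mathbb E[Z_nz^2]=\mathbb E(\mathsf Sz)^2\ge(1+s)^2+s(1-p).$$
Subtracting $1$ and dividing by $\sqrt s$ gives
$$\sqrt{1-p}\;\mathbb Ez^3+\sqrt p\;\mathbb E[vz^2]\ge\sqrt s\,(3+s-p).$$

Compute the skewness in a basis containing $v$ and $z$. By Cauchy–Schwarz,
$$b(Z_1,\dots,Z_n)-b(Z_1,\dots,Z_{n-1})\ge(\mathbb Ez^3)^2+3(\mathbb E[vz^2])^2\ge\frac{s(3+s-p)^2}{1-2p/3}.$$
Subtracting $b(Z_n)=s(3+s)^2$ leaves $\Psi(s,p)$. ∎

**Proof of Proposition 1.2.** We use the multidimensional theorem of Bobkov et al. (2013). Suppose that i.i.d. vectors in $\mathbb R^n$ have all moments, and that some partial sum has finite entropy. Then the relative entropy of the standardized sum from the standard Gaussian is
$$\frac b{12N}+\frac{c_2}{N^2}+O(N^{-3}),$$
where $b$ is the skewness of one summand and $c_2$ is a constant.

To check finiteness, take $N=d$ and reveal the neurons in order. Given the earlier neurons, the $q$ weights joining neuron $j$ to them are linear in $(x_j^k)_k$. Condition also on $x_j^k$ for $k>q$. The conditional entropy of these weights is then
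$$q\,h(x_j\mid x_1,\dots,x_{j-1})+\mathbb E\ln|\det M|,$$
where $M$ is a $q\times q$ matrix of pattern entries. This is finite, because $\det M$ is a nonzero polynomial in variables with a bounded density that decays faster than every power. The chain rule bounds $h(\mathbf w)$ from below, and finite variance bounds it from above. In particular, $\xi^1$ has nonsingular covariance.

Subtracting the expansions at $N$ and $N-1$ gives
$$MI_N(G)=\frac n2\ln\frac N{N-1}+\frac{b(G)}{12N^2}+O(N^{-3}).\tag{2}$$
Proposition 1.1 now gives the inequality.

Finally, add the synapses one at a time. If some step has $p>0$, the coefficient of $N^{-2}$ in the synergy is positive. Otherwise the coordinates of $\xi^1$ are uncorrelated. Their jointly Gaussian logarithms are then independent, and the entropies add. ∎

**Proof of Proposition 4.** The proof of (2) applies unchanged. Let $\gamma\ne0$ be the ordinary skewness of $y_i$. As $m\to\infty$, the vector $(x_1x_2-m^2,\;x_2x_3-m^2)/m$ tends to $(y_1+y_2,\;y_2+y_3)$ in every $L^q$, $q<\infty$.

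Each limiting coordinate has $b=\gamma^2/2$. The limiting pair has $b=\gamma^2\sum_{i,j}P_{ij}^3$, where $P$ projects orthogonally onto $(1,-1,1)^\perp$. This equals $\frac{26}{27}\gamma^2<\gamma^2$. ∎

**Proof of Proposition 5.** Let $c$ be the covariance matrix of the variables $\xi_e/\mathbb E\xi_e$. Up to a constant, the approximate entropy is
$$n\ln N-\tfrac12\sum_e\ln(1+c_{ee}/N)+\tfrac12\ln\det\big[\ln(1+c_{ef}/N)\big]_{e,f}.$$
Expanding in $1/N$ gives the approximate synergy
$$\frac{\operatorname{tr}(c^{-1}(c\circ c))-\operatorname{tr}c}{4N^2}+O_G(N^{-3}),$$
where $\circ$ is the entrywise product. With $D$ the synapse–neuron incidence matrix,
$$c=(u-1)^2I+(u-1)DD^\top,\qquad c\circ c=(u-1)c+u(u-1)(u^2-1)I.$$
Since $c\succeq(u-1)^2I$, the numerator is at most $n[(u-1)+u(u+1)-(u^2-1)]=2un$. ∎

### 5.2 Four lemmas for growing ensembles

We will switch on the last pattern gradually and differentiate the entropy. The derivative is expanded in cumulants, and the remaining patterns supply the smoothness that controls the remainder.

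Rescaling neurons does not change the information, so we may write
$$x_i=m+y_i,\qquad y_i=f(g_i),\qquad f(g)=m(e^{\sigma g-\sigma^2/2}-1),\qquad m=(u-1)^{-1/2}.$$
The $g_i$ are independent standard Gaussians. Each $y_i$ has mean zero, variance one and third moment $\gamma$, with $\gamma^2=u^3+3u^2-4$.

Let $\alpha$ range over synapses and single neurons, viewed as sets, and put $\zeta_\alpha=\prod_{i\in\alpha}y_i$. An empty product is $1$. The vector $\zeta$ is centered with identity covariance, and
$$\xi_{ij}-m^2=\zeta_{ij}+m(\zeta_i+\zeta_j).$$
The standardized version of $\xi$ is therefore $\eta=\Pi\zeta$, where $\Pi\Pi^\top=I_n$. Denote the cumulant tensors of $\zeta$ by $\tilde\kappa_\ell$, and those of $\eta$ by $\kappa_\ell=\Pi^{\otimes\ell}\tilde\kappa_\ell$.

Tensor norms are Euclidean unless stated otherwise, so $b(G)=\|\kappa_3\|^2$. We write $\|\cdot\|_2$ for the $L^2$ norm, $d_i$ for the degree of neuron $i$, and $\Lambda=Q+n\Delta$. Constants $C$ may also depend on fixed tensor orders. Test functions are smooth, with all derivatives of polynomial growth.

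**Lemma 1 (cumulants).**

*(a) For $\ell\ge4$, $\|\kappa_\ell\|^2\le C\Delta^{\ell-4}\Lambda$.*

*(b) If the indices of $\kappa_\ell$ are split into two nonempty groups, the resulting matrix has operator norm at most $C\Delta^{\ell/2-1}$.*

*(c) We have $b(G)=6T+O(n)$ and $\|\kappa_4\|^2=24Q+O(n\Delta)$. Also*
$$b(G)=(1+O(1/\delta))\,[\,6T+(6+6\gamma^2+\gamma^4)n\,].$$

**Proof.** Since $\Pi$ is a contraction, it suffices to prove (a) and (b) for $\tilde\kappa_\ell$. Its entries are bounded. An entry vanishes unless its index sets form a connected family in which every neuron that occurs is covered at least twice.

For $\ell\ge3$, such a family is either an $\ell$-cycle, with entry $1$, or covers at most $\ell-1$ neurons. There are at most $Cn\Delta^{\ell-3}$ families of the second kind. For $\ell\ge4$, the adjacency matrix $A$ satisfies $\operatorname{tr}A^\ell\le\Delta^{\ell-4}\operatorname{tr}A^4\le8\Delta^{\ell-4}\Lambda$. This proves (a).

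For (b), fix $j$ indices, leaving $j'=\ell-j$. The remaining sets have at most $2j'$ incidences with neurons. At least one is with a neuron already covered, and each new neuron needs two. So there are at most $j'-1$ new neurons, and connectedness leaves $C\Delta^{j'-1}$ choices. The absolute row and column sums are thus at most $C\Delta^{j'-1}$ and $C\Delta^{j-1}$. The Schur test gives (b).

For (c), the nonzero third cumulants come from triangles and from the index types $(ij,i,j)$, $(ij,ij,i)$, $(ij,ij,ij)$ and $(i,i,i)$. Therefore
$$\|\tilde\kappa_3\|^2=6T+(6+6\gamma^2+\gamma^4)n+\gamma^2d,\qquad\|\tilde\kappa_4\|^2=24Q+O(n\Delta).$$

The matrix $\Theta=I-\Pi^\top\Pi$ projects onto the vectors satisfying $v_{ij}=-m(v_i+v_j)$. For a unit vector of this kind,
$$1\ge\sum_{j\sim i}\big[v_j^2+m^2(v_i+v_j)^2\big]\ge\frac{m^2}{1+m^2}\,d_iv_i^2.$$
Hence $\Theta_{\alpha\alpha}\le C/d_\alpha$, where $d_\alpha=\min_{i\in\alpha}d_i$. Once all other indices are fixed, only boundedly many values of the first index give a nonzero cumulant. It follows that
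$$0\le\|\tilde\kappa_\ell\|^2-\|\kappa_\ell\|^2\le\ell\,\|(\Theta\otimes I)\tilde\kappa_\ell\|^2\le C\sum_\alpha\frac{\|\tilde\kappa_\ell(\alpha,\cdot)\|^2}{d_\alpha}.$$
A synapse $\alpha$ lies in at most $d_\alpha$ triangles and $d_\alpha\Delta$ four-cycles. The last sum is therefore $O(n)$ for $\ell=3$ and $O(n\Delta)$ for $\ell=4$. It is also at most $\|\tilde\kappa_\ell\|^2/\delta$. Since $d\le2n/\delta$, (c) follows. ∎

For a continuous function $\chi$ of at most exponential growth, put
$$\chi^\sharp(g)=e^{g^2/2}\int_g^\infty(\chi(t)-\mathbb E\chi)\,e^{-t^2/2}\,dt.$$
This function also has at most exponential growth. If $H$ does not depend on $g_i$, integration by parts gives
$$\mathbb E\big[H\,(\chi(g_i)-\mathbb E\chi)\,\psi(\zeta)\big]=\sum_{\alpha\ni i}\mathbb E\big[H\,\chi^\sharp(g_i)f'(g_i)\,\zeta_{\alpha\setminus i}\,\partial_\alpha\psi(\zeta)\big].\tag{3}$$
Iterating (3) yields a cumulant expansion of the type introduced by Barbour (1986), with a remainder adapted to the graph.

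**Lemma 2 (expansion).** *For fixed $L$ and each $\alpha$, there is a tensor $R_\alpha$ of order $L$, depending on the pattern, such that $\mathbb E\|R_\alpha\|^2\le C\Delta^L$ and, for all test functions $\psi$,*
$$\mathbb E[\zeta_\alpha\psi(\zeta)]=\sum_{\ell=1}^{L-1}\frac{\tilde\kappa_{\ell+1}(\alpha,\cdot)}{\ell!}\cdot\mathbb E\nabla^\ell\psi(\zeta)+\mathbb E[R_\alpha\cdot\nabla^L\psi(\zeta)].$$

**Proof.** A product $H=\prod_i\chi_i(g_i)$ satisfies
$$H-\mathbb EH=\sum_i\Big(\prod_{j<i}\chi_j\Big)(\chi_i-\mathbb E\chi_i)\prod_{j>i}\mathbb E\chi_j.$$
Apply (3) to each term. This writes $\mathbb E[H\psi]$ as $\mathbb EH\,\mathbb E\psi$ plus at most $\Delta+1$ terms per factor of $H$. Each new term has one more derivative on $\psi$, and its coefficient is a product involving at most one more neuron.

Start with $H=\zeta_\alpha$ and repeat $L$ times. The terms of order below $L$ have constant coefficients. There are at most $C\Delta^L$ terms of order $L$, and each ordered list of derivatives occurs at most $2^L$ times. Their factors come from a finite list that does not depend on $G$. This gives the bound on $R_\alpha$.

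To identify the constant coefficients, take $\psi(\zeta)=e^{\mathrm it\cdot\zeta}$, divide by $\mathbb E\psi$, and compare Taylor coefficients at $t=0$. ∎

A *score* of a random vector $S$ is a square-integrable function $\rho$ of $S$ such that $\mathbb E\nabla\phi(S)=\mathbb E[\rho\,\phi(S)]$ for all test functions. Scores are centered.

**Lemma 3 (smoothness).** *Fix $c_0>0$ and let $c_0N\le K\le N$. For large $N$, the sum $S=\zeta^1+\dots+\zeta^K$ has a score with $\mathbb E\rho\rho^\top\preceq(1+o(1))K^{-1}I$.*

**Proof.** *Step 1: nondegeneracy.* Let $Y$ be the $d\times K$ matrix $(y_i^k)$, with rows $Y_i$, and let $J$ be the Jacobian of $Y\mapsto S$. Then
$$(J^\top v)_i=v_i\mathbf 1+\sum_{j\sim i}v_{ij}Y_j.$$
Thus $\Gamma=JJ^\top\succeq\lambda I$, where $\lambda$ is the minimum over $i$ of the least eigenvalue of the Gram matrix of $\mathbf 1$ and $(Y_j)_{j\sim i}$.

We use Theorem 4 of Mourtada (2022). Suppose that $X\in\mathbb R^q$ satisfies $\mathbb EXX^\top=I$ and $\mathbb P(|v\cdot X|\le t)\le Ct^{2/3}$ for all unit $v$ and $t>0$. Then, for $K\ge C'q$ samples and $0<t<1$, the empirical second-moment matrix has an eigenvalue below $t$ with probability at most $(C't)^{cK}$. Here $c$ and $C'$ depend only on $C$.

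The hypothesis holds for $X=(1,(y_j)_{j\sim i})$. To see this, write $v=(v_0,v')$ and assume $t\le1/8$. If $|v'|<t^{1/3}$, use Chebyshev's inequality. Otherwise, use the fact that $v'\cdot y$ has density at most $C/|v'|$, because the $y_j$ are independent with bounded density (Rudelson and Vershynin, 2015). A union bound over the $d\le N^{1/\epsilon}$ neurons now gives $\mathbb E(K/\lambda)^4\le C$.

*Step 2: a first bound.* Fix a unit vector $\omega$ and $t>0$. Put $v=(\Gamma+t)^{-1}\omega$ and $U=J^\top v$, so that $|v|\le1/\lambda$ and $|U|^2\le1/\lambda$. Differentiation in an entry of $Y$ gives
$$\dot U=\big(I-J^\top(\Gamma+t)^{-1}J\big)\dot J^\top v-J^\top(\Gamma+t)^{-1}\dot JU.$$
Summing over the entries, we have $\sum|\dot J^\top v|^2\le2K|v|^2$ and $\sum|\dot JU|^2\le\Delta|U|^2$. Hence $\|\nabla_YU\|^2\le CK/\lambda^2$.

In the Gaussian coordinates, the same vector field is $\hat U=U/f'(g)$, entrywise. Let $\Omega$ be the largest value of $f'$ or $1/f'$ over the $dK$ entries. Then $\mathbb E\Omega^8\le Ce^{C\sqrt{\ln(dK)}}=N^{o(1)}$. Using $f''=\sigma f'$ and Cauchy–Schwarz,
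$$\mathbb E\big[|\hat U|^2+\|\nabla_g\hat U\|^2\big]\le C\,\mathbb E\big[\Omega^4(|U|^2+\|\nabla_YU\|^2)\big]\le N^{o(1)}/K.$$
The left side bounds the second moment of the Gaussian divergence of $\hat U$ (Nualart, 2006, Proposition 1.3.1). Therefore
$$|\mathbb E[JU\cdot\nabla\phi(S)]|^2\le N^{o(1)}K^{-1}\,\mathbb E\phi(S)^2.$$
As $t\to0$, $JU\to\omega$ boundedly. The Riesz representation theorem gives a score with $\mathbb E\rho\rho^\top\preceq N^{o(1)}K^{-1}I$.

*Step 3: the sharp constant.* Write $\omega\cdot\zeta=\sum_iy_iH_i$, where $H_i=\omega_i+\sum_{j<i,\,j\sim i}\omega_{ij}y_j$. Then $\sum_i\mathbb EH_i^2=1$ and $\mathbb EH_i^4\le C(\mathbb EH_i^2)^2$. By (3),
$$\mathbb E[(\omega\cdot\zeta)\psi]=\mathbb E[\tau\cdot\nabla\psi],\qquad\tau_\alpha=\sum_{i\in\alpha}H_if^\sharp(g_i)f'(g_i)\zeta_{\alpha\setminus i}.$$
Thus $\mathbb E|\tau|^2\le C\Delta$, and linear $\psi$ shows that $\mathbb E\tau=\omega$. Summing over patterns,
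$$\mathbb E[(\omega\cdot S-K\omega\cdot\rho)\phi(S)]=\mathbb E\Big[\sum_k(\tau^k-\omega)\cdot\nabla\phi(S)\Big].$$
Split the patterns into two halves. For each half of the sum, integrate by parts using the independent score of the other half. Step 2 gives
$$\|\omega\cdot S-K\omega\cdot\rho\|_2^2\le N^{o(1)}\Delta=o(K).$$
Since $\|\omega\cdot S\|_2^2=K$, the lemma follows. ∎

For $0\le\theta\le1$, put $a=(N-1+\theta^2)^{-1/2}$. Let $a_k=a$ for $k<N$ and $a_N=\theta a$. Then $F=\sum_ka_k\eta^k$ has identity covariance. For a tensor $P$ of order $\ell$, let $\langle P\rangle$ be the function of $F$ defined by
$$\mathbb E[\langle P\rangle\,\phi(F)]=\mathbb E[P\cdot\nabla^\ell\phi(F)].$$

**Lemma 4 (approximate isometry).** *The following hold uniformly in $\theta$.*

*(a) If $P$ has fixed order and depends on at most one pattern, then $\langle P\rangle$ exists and $\|\langle P\rangle\|_2^2\le C\,\mathbb E\|P\|^2$.*

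*(b) Uniformly over deterministic symmetric tensors $P_2$ and $P_3$ of orders two and three,*
$$\|\langle P_2\rangle+\langle P_3\rangle\|_2^2=(1+o(1))\big(2\|P_2\|^2+6\|P_3\|^2\big).$$

**Proof.** Fix $B\ge\ell$. Choose $B$ disjoint blocks of $\lfloor(N-2)/B\rfloor$ patterns, avoiding pattern $N$ and the pattern on which $P$ depends. Apply $a^{-1}\Pi$ to their scores from Lemma 3. This gives independent centered vectors $\rho^1,\dots,\rho^B$, each with covariance at most $(1+o(1))BI$. Integrating by parts once in each of $\ell$ distinct blocks gives
$$\langle P\rangle=\mathbb E\big[P\cdot(\rho^{j_1}\otimes\dots\otimes\rho^{j_\ell})\mid F\big].$$
The variable being conditioned has second moment at most $(1+o(1))B^\ell\,\mathbb E\|P\|^2$. This proves (a).

For (b), average over the $\binom B\ell$ sets of blocks, in the spirit of the variance reduction of Artstein et al. (2004). Variables belonging to different sets are orthogonal, so
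$$\|\langle P_2\rangle+\langle P_3\rangle\|_2^2\le(1+o(1))\sum_{\ell=2,3}\frac{B^\ell}{\binom B\ell}\|P_\ell\|^2.$$
Letting $N\to\infty$ and then $B\to\infty$ proves the upper bound.

For the lower bound, define the Appell polynomials $\mathcal A_\ell$ by the formal series
$$\frac{e^{t\cdot x}}{\mathbb Ee^{t\cdot F}}=\sum_\ell\frac{t^{\otimes\ell}\cdot\mathcal A_\ell(x)}{\ell!},$$
and take $\phi=P_2\cdot\mathcal A_2+P_3\cdot\mathcal A_3$. Differentiating the series shows that
$$\mathbb E[(\langle P_2\rangle+\langle P_3\rangle)\phi(F)]=2\|P_2\|^2+6\|P_3\|^2.$$

By the diagram formula (Giraitis and Surgailis, 1986), $\mathbb E[\mathcal A_\ell(F)\otimes\mathcal A_{\ell'}(F)]$ is a sum of tensor products of cumulants of $F$. The sum runs over partitions of the $\ell+\ell'$ indices in which every part meets both groups. By Lemma 1(b), a part of size $j$ has operator norm at most $C(\Delta/N)^{j/2-1}$, which is $o(1)$ for $j\ge3$. Only pairings contribute at leading order, and so
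$$\mathbb E\phi(F)^2=(1+o(1))\big(2\|P_2\|^2+6\|P_3\|^2\big).$$
Cauchy–Schwarz completes the proof. ∎

### 5.3 Proofs for growing ensembles

**Proof of Proposition 2.1.** Apply $\langle\cdot\rangle$ to cumulant tensors with their first index left free, and put
$$\rho=\langle\kappa_2\rangle,\qquad V_3=\frac a2\langle\kappa_3\rangle,\qquad V_4=\frac{a^2}6\langle\kappa_4\rangle,\qquad\mathcal E=\frac{b(G)}N+\frac\Lambda{N^2}.$$
Here $\rho$ is the score of $F$. Lemmas 1(a) and 4(b) give
$$\|V_3\|_2^2=\frac{b(G)}{2N}+o(\mathcal E),\qquad\|V_4\|_2^2=\frac{\|\kappa_4\|^2}{6N^2}+o(\mathcal E),\qquad\mathbb E[V_3\cdot V_4]=o(\mathcal E).\tag{4}$$

Apply Lemma 2 to pattern $k$, conditionally on the others, with $L=\lceil4/\epsilon\rceil$. After contracting all indices with $\Pi$, we obtain
$$\mathbb E[\eta^k\mid F]=a_k\Big(\rho+\frac{a_k}aV_3+\frac{a_k^2}{a^2}V_4+r_k\Big).\tag{5}$$
By Lemmas 1(a), 2 and 4(a), the remainder satisfies
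$$\|r_k\|_2^2\le C\sum_{\ell=4}^{L-1}N^{1-\ell}\Delta^{\ell-3}\Lambda+CN^{1-L}n\Delta^L=o(\Lambda/N^2),$$
uniformly in $k$ and $\theta$.

Multiply (5) by $a_k$ and sum over $k$. Since $\sum a_k^2=1$ and $a_N^2=O(1/N)$,
$$F-\rho=V_3+V_4+o(\sqrt{\mathcal E}),\tag{6}$$
with the error measured in $L^2$. Substituting (6) into (5) with $k=N$ gives
$$\mathbb E[\eta^N\mid F]=\theta a\big[F-(1-\theta)V_3-(1-\theta^2)V_4+o(\sqrt{\mathcal E})\big].\tag{7}$$

Now consider $F/a=\sum_{k<N}\eta^k+\theta\eta^N$. Its law moves with velocity $\mathbb E[\eta^N\mid F]$ and has score $a\rho$. Both are bounded in $L^2$ as $\theta$ varies. Along such a curve, the entropy is absolutely continuous, and its derivative is the $L^2$ inner product of score and velocity (Ambrosio et al., 2008, Sections 10.1.2 and 10.4).

Write $\rho=F-(F-\rho)$. We have $\mathbb E[F\cdot\eta^N]=n\theta a$ and $\mathbb E[(F-\rho)\cdot F]=0$. Equations (4), (6) and (7) therefore give, for almost every $\theta$,
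$$\frac d{d\theta}h(F/a)=n\theta a^2+\theta a^2\left[(1-\theta)\frac{b(G)}{2N}+(1-\theta^2)\frac{\|\kappa_4\|^2}{6N^2}+o(\mathcal E)\right].$$
Integration over $[0,1]$ yields
$$MI_N(G)=\frac n2\ln\frac N{N-1}+\frac{b(G)}{12N^2}+\frac{\|\kappa_4\|^2}{24N^3}+o(\mathcal E/N).$$

Insert Lemma 1(c). Proposition 1.1 gives $b(G)\ge n\,b(e)$, so terms of order $n\Delta/N^3$ are $o(b(G)/N^2)$. ∎

**Proof of Proposition 2.2.** Order the synapses of each component so that all but the first share a neuron with an earlier one. Two coordinates of $\xi$ that share a neuron have correlation $1/(u+1)$. Hence at least $n/2$ steps have $p\ge(u+1)^{-2}$, and Proposition 1.1 gives
$$b(G)-n\,b(e)\ge\frac n2\,\Psi\big(u^2-1,(u+1)^{-2}\big).$$
By Lemma 1(c), the left side is also $6T+O(n)$. It is therefore of order $T+n$.

Apply Proposition 2.1 to $G$ and to one synapse, and subtract. The error is $o((T+n)/N^2+Q/N^3)$, which proves the first assertion.

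For (1), use the last formula of Lemma 1(c). Since $b(e)=u^6+3u^4-4$ and $\gamma^2=u^3+3u^2-4$, we have $6+6\gamma^2+\gamma^4-b(e)=6\beta$. ∎

**Proof of Proposition 3.** The adjacency matrix has $\operatorname{tr}A^2=2n$. This gives the classical bounds
$$6T=\operatorname{tr}A^3\le(2n)^{3/2},\qquad8Q\le\operatorname{tr}A^4\le(2n)^2.$$
Both $n/N^2$ and $Q/N^3$ are thus $o(n^{3/2}/N^2)$. After isolated synapses are deleted, Proposition 2.2 gives the upper bound. The stated ensemble is admissible and has $6T=(1-o(1))(2n)^{3/2}$, so it attains the bound. ∎
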